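# The Price of a Missing Period in Sample-Based Inventory Control

Claude

*Autonomous unpublished manuscript*

## Abstract

How much does a retailer lose when some periods have few demand samples, or none? We study the $T$-period backlog model with independent bounded demands, zero lead time and ordering cost, and unit costs bounded above and away from zero. For every vector of per-period sample sizes, we determine the minimax expected regret up to a constant factor. For a single missing period we also find the leading constant. If unit costs are constant, the other periods have at least $T^2$ samples each, and the missing period is not too close to the start, the minimax regret is $\gamma\log L+O(\log\log L)$. Here $L$ is the remaining horizon and $\gamma$ is explicit. One algorithm attains both results: add a single zero to each period's sample and solve the empirical dynamic program. Giving the zero any fixed weight below one can lose a factor polynomial in $T$.

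**Keywords:** inventory control, sample complexity, missing data, minimax regret, exchangeability

## 1. Introduction

We consider a retailer who must plan $T$ periods of replenishment from $N_t$ historical samples of each period's demand. In this model, Qin et al. (2023) gave a variance-reduced algorithm that finds an $\epsilon$-optimal policy from $\tilde O(T^3\epsilon^{-2})$ samples per period. They also asserted that every individual period needs that many samples, and that plug-in methods are insufficient.

For equal sample sizes, later work has changed this picture. The plug-in policy needs only $O(T^2\epsilon^{-2})$ samples per period (Xie et al., 2024), and this order is optimal (Han et al., 2026; Qin et al., 2026). But the original model lets $N_t$ depend on $t$, as it does when records are lost or a selling season is extended. This leaves a broader question.

> *Which vectors $(N_1,\dots,N_T)$ suffice for a near-optimal policy?*

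A poorly sampled period affects more than its own order. If it precedes a long stretch of low demand, the retailer cannot tell whether it will clear the shelf, and must run stock down in advance. We ask:

1. What regret is unavoidable for a given vector of sample sizes?
2. Can one algorithm attain that regret for all vectors?

### 1.1. Our Approach and Main Contributions

Scale demands and unit costs to $[0,1]$. For $\mathbf N=(N_1,\dots,N_T)$, with zeros allowed, define

$$
R(\mathbf N)=\max_{\mathcal I}\ \sum_{[t,s]\in\mathcal I}\min\left\{t,\ \log\left(1+\sqrt{\frac{s-t+1}{N_t+1}}\right)\right\},\tag{1}
$$

where $\mathcal I$ ranges over partitions of $\{1,\dots,T\}$ into intervals.

- **All sample sizes.** When unit costs are bounded away from zero, the minimax expected regret is $\Theta(R(\mathbf N))$ (Theorems 3 and 10). There are no hidden logarithms or burn-in conditions.
- **One missing period.** Suppose the holding and backlogging costs are constants $h,p>0$, period $\tau$ has no data, and all other periods have at least $T^2$ samples. Put $L=T-\tau+1$. Unless $\tau$ is within $O(\log L)$ of the start, the minimax regret is $\gamma\log L+O(\log\log L)$, where $\gamma\in(0,p)$ solves
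$$
\gamma\log\frac{e(h+p)}{\gamma}=p\tag{2}
$$
(Theorems 4 and 11). For $h=p=1$, $\gamma\approx0.373$.
- **A sharp correction to the plug-in.** Both upper bounds are attained by adding one zero to each period's sample. With any fixed weight below one on that zero, the regret can be polynomial in $T$ while $R(\mathbf N)=O(\log T)$ (Theorem 5).

The analysis exchanges each added zero for the demand that will actually occur. This can only raise the base-stock levels, and it turns the future demand path into a draw from the empirical model. Bounds on the inventory of an optimal policy then transfer to the learned policy without loss.

### 1.2. Related Works

Sample-based multistage inventory control goes back to Levi et al. (2007b), and Cheung and Simchi-Levi (2019) added capacities. Both study relative error, as does the exact single-period analysis of Besbes and Mouchtaki (2023). Table 1 lists the closest results on additive regret.

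| Sample sizes | Regret bound | Reference |
|---|---|---|
| $N_t=N$ | $\tilde O(T^{3/2}/\sqrt N)$ | Qin et al. (2023) |
| $N_t=N$ | $O(T/\sqrt N)$ | Xie et al. (2024) |
| $N_t=N$ | $\Omega(T/\sqrt N)$ | Han et al. (2026), Qin et al. (2026) |
| Any $N_t\ge1$ | $\tilde O\big((T\sum_t1/N_t)^{1/2}\big)$ plus burn-in terms | Han et al. (2026), specialized |
| Any $N_t\ge0$ | $\Theta(R(\mathbf N))$ | This work |
| One missing period, as above | $\gamma\log L+O(\log\log L)$ | This work |

*Table 1: Additive regret for bounded, nonstationary demand.*

The lower-bound instance in Theorem 2 of Qin et al. (2023) has no backlogging cost, so never ordering is optimal there. That argument bears on estimating the optimal cost, a task that Han et al. (2026) and Qin et al. (2026) separate from learning a policy. The policy lower bound of Qin et al. (2026) allows adaptive sampling, but constrains only the total number of samples.

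The closest algorithm is that of Han et al. (2026), who bias the empirical distribution functions upward and decompose regret through marginal costs. Their guarantee is instance dependent and covers censoring. The table sets their counts to $N_t$ and bounds their coverage probabilities by one. By Cauchy–Schwarz, $R(\mathbf N)$ never exceeds $(T\sum_t1/N_t)^{1/2}$. With one sample in a middle period and abundant data elsewhere, the two have orders $\log T$ and $\sqrt T$.

Several tools come from other work. Pseudo-observations go back to Laplace. Exchanging a worst-case observation for the test point is the argument behind conformal prediction and conformal risk control (Vovk et al., 2005; Angelopoulos et al., 2024). Guo et al. (2019) use stochastically dominated empirical distributions in auction design. Marginal holding costs and unit-by-unit accounting appear in Levi et al. (2007a) and Muharremoglu and Tsitsiklis (2008). Our general lower bound uses Assouad's method (see Tsybakov, 2009).

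## 2. Model, Data, and Structural Results

### 2.1. Notations

Write $[T]=\{1,\dots,T\}$, $z^+=\max\{z,0\}$, $z^-=(-z)^+$ and $n_t=N_t+1$. For a set $I$ of periods, $D_I=\sum_{t\in I}D_t$. Logarithms are natural, and derivatives are right derivatives. The relation $A\lesssim B$ means that $A$ is at most a universal constant times $B$. We abbreviate $R(\mathbf N)$ to $R$.

### 2.2. Learning Protocol

A *model* $P=(P_1,\dots,P_T)$ specifies independent demands $D_t\in[0,1]$ with means $\mu_t$. In period $t$, the retailer sees the stock $x_t$ and raises it to $y_t\ge x_t$. The next stock is $x_{t+1}=y_t-D_t$, and the cost is $h_tx_{t+1}^++p_tx_{t+1}^-$. The unit costs $h_t,p_t\in[0,1]$ are known. Let $C_t(y)$ be the expected cost of period $t$ when $y_t=y$.

An algorithm receives $N_t$ samples $D_t^1,\dots,D_t^{N_t}$ from each $P_t$. The samples are independent of one another and of the demands met in operation. The algorithm returns a policy $\pi$, which may be randomized and history dependent. Let $V_1^\pi(x)$ be its expected total cost from $x_1=x$, and $V_1(x)$ the optimal cost. The regret and the minimax regret are

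$$
\operatorname{Reg}(\pi,P)=\sup_{x\in[0,1]}\{V_1^\pi(x)-V_1(x)\},\qquad
\mathfrak M(\mathbf N)=\inf_{\text{algorithms}}\ \sup_P\ \mathbb E\operatorname{Reg}(\pi,P).
$$

### 2.3. Optimal Solution with Complete Demand Information

The usual convex dynamic program is

$$
V_{T+1}=0,\qquad U_t(y)=C_t(y)+\mathbb EV_{t+1}(y-D_t),\qquad V_t(x)=\min_{y\ge x}U_t(y).
$$

Put $v_t=V_t'$ and $u_t=U_t'+p_t$, with $u_{T+1}=v_{T+1}=0$. Differentiation gives

$$
w_t(z):=\mathbf 1\{z\ge0\}\big(h_t+p_t+v_{t+1}(z)\big),\qquad u_t(y)=\mathbb Ew_t(y-D_t),\qquad v_t=(u_t-p_t)^+.\tag{3}
$$

These functions are nonnegative and nondecreasing, and they vanish on $(-\infty,0)$. An optimal policy is the base-stock policy $y_t=\max\{x_t,S_t\}$, where

$$
S_t=\min\{y\ge0:u_t(y)\ge p_t\}\in[0,1].
$$

Let $H_t(y)=\sum_{s\ge t}h_s\mathbb P(D_{[t,s]}\le y)$ be the expected future holding cost of the unit at level $y$.

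**Lemma 1** *In every model:*

*(a) $u_t\le w_t\le2+v_{t+1}\le2+u_{t+1}$.*

*(b) $H_t-1\le v_t\le H_t\le T-t+1$.*

*(c) Making demands stochastically larger does not decrease any $S_t$.*

*(d) For a base-stock policy with levels in $[0,1]$, the supremum defining the regret is attained at $x=0$.*

### 2.4. Inventory under the Optimal Policy

The optimal policy rarely holds a unit that is expensive to carry. Let $(x_t^*,y_t^*)$ be its trajectory from $x_1^*=0$.

**Lemma 2** *In every model:*

*(a) $\mathbb E[V_t(x_t^*)-V_t(0)]\le1$ and $\int_0^1\mathbb P(y_t^*>y)(1+u_t(y))\,dy\le3$.*

*(b) $\mathbb P(y_t^*>y)\lesssim[y(1+u_t(y))]^{-3/4}$ for $y\in(0,1]$.*

*(c) $\mathbb E\sum_{t\in I}h_t(x_{t+1}^*)^+\le1+\sum_{t\in I}\mu_t$ for every interval $I$.*

Both lemmas are proved in Appendix C.

## 3. Sample Complexity Lower Bounds

The bounds in this section use only demands in $\{0,1\}$ and an empty initial shelf. Their proofs are in Appendix A.

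**Theorem 3** *Let $\lambda>0$ and fix any costs $h_t,p_t\in[\lambda,1]$. For every $\mathbf N$ and every algorithm, there is a model under which*

$$
\mathbb P\big(\operatorname{Reg}\ge c_\lambda R(\mathbf N)\big)\ge1/7,
$$

*where $c_\lambda>0$ depends only on $\lambda$.*

Two constructions account for the two regimes of (1). In the square-root regime, one order is close to break-even. In the logarithmic regime, the retailer must decide whether to drain stock before a poorly sampled period. Optimizing the second construction gives the constant in (2).

**Theorem 4** *Let $h_t=h$ and $p_t=p$ lie in $(0,1]$. Suppose $N_\tau=0$, $L=T-\tau+1\ge3$ and $\tau>\frac{\gamma}{p-\gamma}\log L$. Whatever the other sample sizes,*

$$
\mathfrak M(\mathbf N)\ge\gamma\log L-O(\log\log L),
$$

*where the implied constant depends only on $h$ and $p$.*

The last bound concerns specific algorithms. The *$\alpha$-padded plug-in* returns the optimal base-stock policy for the laws

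$$
\frac{\alpha\delta_0+\sum_{i=1}^{N_t}\delta_{D_t^i}}{\alpha+N_t},\qquad t\in[T],\tag{4}
$$

where $\delta_d$ is the point mass at $d$. The ordinary plug-in has $\alpha=0$.

**Theorem 5** *Let $h_t=p_t=1$ and fix $\alpha\in[0,1)$. There is $c>0$ such that, for all large $T$, some $\mathbf N$ with positive entries has $R(\mathbf N)=O_\alpha(\log T)$, while the $\alpha$-padded plug-in has expected regret at least $T^c$ under some model. For $\alpha=0$, one can have $R(\mathbf N)\le2$ and expected regret at least $(T-1)/4$.*

## 4. An Algorithm for All Sample Sizes

We now show that $\alpha=1$ matches the lower bounds. Omitted proofs are in Appendix B.

### 4.1. Additional Notations

Let $\tilde P_t$ be the law (4) with $\alpha=1$. A tilde marks the functions and base-stock levels of Section 2.3 computed under $\tilde P$. Let $(\tilde x_t,\tilde y_t)$ be the trajectory of the levels $\tilde S_t$ under the *true* demands, started from zero. Let $\mathcal G_t$ be the $\sigma$-field generated by the samples of periods $t,\dots,T$. For $y\in[0,1]$, put

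$$
\check u_t(y)=\int\tilde w_t(y-z)\,P_t(dz),\qquad
\bar u_t(y)=\mathbb E[\tilde u_t(y)\mid\mathcal G_{t+1}]=\check u_t(y)+\frac{\tilde w_t(y)-\check u_t(y)}{n_t}.
$$

The bias caused by the added zero is $\beta_t(y)=\mathbb E[\bar u_t(y)-\check u_t(y)]\ge0$.

### 4.2. Algorithm Overview

**Algorithm 1** The padded plug-in.

1. Append one zero to the sample of each period, including periods without data.
2. Solve (3) backward under the resulting empirical laws.
3. Return the base-stock policy $\tilde\pi$ with levels $\tilde S_1,\dots,\tilde S_T$.

The algorithm has no tuning parameter and does not compute $R$.

### 4.3. Analysis of the Algorithm

The first step is the exchange argument.

**Lemma 6** *Parts (a) and (b) of Lemma 2 hold conditionally on $\mathcal G_t$, with $(\tilde x_t,\tilde y_t,\tilde V_t,\tilde u_t)$ in place of $(x_t^*,y_t^*,V_t,u_t)$. Part (c) holds with $\tilde x$ in place of $x^*$ and with the true means $\mu_t$.*

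To divide the regret among periods, define

$$
\Phi_t=\mathbb E[\tilde V_t(\tilde x_t)-\tilde V_t(x_t^*)],\qquad
\Delta_t=\mathbb E[C_t(\tilde y_t)-C_t(y_t^*)]+\Phi_{t+1}-\Phi_t.
$$

Since $\Phi_1=\Phi_{T+1}=0$, Lemma 1(d) gives $\mathbb E\operatorname{Reg}(\tilde\pi,P)=\sum_t\Delta_t$.

**Lemma 7** *For every deterministic set $\mathcal T\subseteq[T]$,*

$$
\sum_{t\in\mathcal T}\Delta_t\lesssim R+\sup_{y\in[0,1]}\sum_{t\in\mathcal T}\beta_t(y).
$$

The total bias can be much larger than $R$, so we use this bound on only part of the horizon. Split $[T]$ into consecutive blocks $B_1,B_2,\dots$, closing a block as soon as its sum of $\bar\mu_t:=\mu_tN_t/n_t$ reaches one. Every block has sum below two, and all but the last have sum at least one. Let $j(t)$ be the index of the block containing $t$. Call block $k$ *safe* if

$$
\frac{s-t+1}{n_t}\le\frac12e^{(j(s)-k)/8}\qquad\text{whenever }t\le s\text{ and }j(t)\ge k.\tag{5}
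$$

**Lemma 8** *For every $y\in[0,1]$, the sum of $\beta_t(y)$ over the periods in safe blocks is $\lesssim R$.*

**Lemma 9** *The sum of $\Delta_t$ over the periods in unsafe blocks is $\lesssim R$.*

### 4.4. Complexity Results

Applying Lemma 7 to the periods in safe blocks, and then Lemmas 8 and 9, proves the main upper bound.

**Theorem 10** *There is a universal constant $K$ such that, for all $T$, all $\mathbf N$, all costs in $[0,1]$ and all models, Algorithm 1 satisfies*

$$
\mathbb E\operatorname{Reg}(\tilde\pi,P)\le K\,R(\mathbf N).
$$

The same algorithm attains the constant of Theorem 4.

**Theorem 11** *Let $h_t=h$ and $p_t=p$ lie in $(0,1]$. Suppose $N_\tau=0$, $L=T-\tau+1\ge3$, and $N_t\ge T^2$ for $t\ne\tau$. Under every model, Algorithm 1 has expected regret at most $\gamma\log L+O(\log\log L)$.*

**Corollary 12** *Let all unit costs lie in $[\lambda,1]$. With constants depending only on $\lambda>0$, we have $\mathfrak M(\mathbf N)=\Theta(R(\mathbf N))$. In particular:*

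*(a) If all $N_t=N$, then $\mathfrak M=\Theta(T/\sqrt{N+1})$.*

*(b) For $\epsilon$ below a constant, $\mathfrak M\le\epsilon$ requires $N_\tau=\Omega((T-\tau+1)\epsilon^{-2})$ for each $\tau$. For any one $\tau$, this order suffices when the other periods have a large enough multiple of $T^2\epsilon^{-2}$ samples.*

*(c) Suppose periods $\tau_1<\dots<\tau_m$ have no samples, $m\ge1$, and all others have at least $T^2$. With $\tau_{m+1}=T+1$,*

$$
\mathfrak M=\Theta\Big(\sum_{i=1}^m\min\{\tau_i,\log(1+\tau_{i+1}-\tau_i)\}\Big).
$$

Thus $m$ consecutive missing periods in the middle half of the horizon cost $\Theta(m+\log T)$, whereas $m$ evenly spaced ones cost $\Theta(m\log(1+T/m))$.

**Remark 13** For costs in $[\lambda,1]$, an $\epsilon$-optimal policy can be found with probability $0.9$ if $R\le\epsilon/(10K)$, and cannot if $R>\epsilon/c_\lambda$. For computation, round the samples down to multiples of $\eta$. Rounding demands changes the cost of any base-stock policy by at most $T^2\eta$. The regret bounds therefore grow by at most $2T^2\eta$, and the dynamic program takes time polynomial in $T$, $1/\eta$ and the data size.

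## 5. Conclusion

For unit costs bounded above and away from zero, formula (1) gives the worst-case regret of every sampling pattern up to a constant factor. One added zero attains it, and no smaller fixed weight does. Our guarantees are in expectation or at constant confidence. We have not determined the sharp dependence on a small failure probability, or the leading constant for general $\mathbf N$.

## Appendix A. Proofs of the Lower Bounds

Here $x_1=0$ and demands lie in $\{0,1\}$. We may assume $y_t\in[0,1]$. Projection onto $[0,1]$ does not increase cost, and it preserves feasibility because it is nondecreasing and 1-Lipschitz.

### Proof of Theorem 3

We construct two hard subproblems, combine copies of them, and choose their locations.

**Step 1: Two gadgets.** A *gadget* is an interval of periods with two candidate models that differ in one period $t$. A policy's *loss* on the gadget is its expected cost there, minus the optimal cost of that interval on its own from an empty start. Losses are nonnegative.

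Fix $t\le s$, and put $\ell=s-t+1$ and $H=\sum_{r=t}^sh_r\ge\lambda\ell$. In both gadgets, demand is zero on $(t,s]$. So if $D_t=0$, the policy pays at least $Hy_t$.

*The threshold gadget* occupies $[t,s]$. Set

$$
q_0=\frac{p_t}{H+p_t},\qquad\sigma^2=q_0(1-q_0),\qquad\eta=\frac14\min\Big\{\sigma^2,\frac{\sigma}{\sqrt{n_t}}\Big\}.
$$

The candidates have $q=\mathbb P(D_t=0)=q_0\pm\eta$. With $z=\mathbb Ey_t$, the cost is at least $qHz+(1-q)p_t(1-z)$, and the optimum is $\min\{qH,(1-q)p_t\}$. The respective losses are therefore at least $(H+p_t)\eta z$ and $(H+p_t)\eta(1-z)$. If $z$ is on the wrong side of $1/2$, the loss is at least

$$
g=\frac\lambda{16}\min\{1,\sqrt{\ell/n_t}\}.
$$

Each candidate has relative entropy at most $\eta^2/\sigma^2\le1/(16n_t)$ per sample with respect to $q_0$. By Pinsker's inequality and the triangle inequality, the two laws of the data are within total variation $1/2$.

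*The draining gadget* occupies $[t-k,s]$, where $1\le k<t$ and $\ell/n_t\ge(48/\lambda^2)^k$. In each of its first $k$ periods, demand is zero with probability $q=\lambda/4$. The candidates have $\mathbb P(D_t=0)=0$ and $\mathbb P(D_t=0)=1/(2n_t)$. Again the data laws are within total variation $1/2$. Let $z$ be the average of $\mathbb Ey_r$ over the first $k$ periods.

Under the first candidate, stocking one unit through period $t$ and none afterward minimizes every period's cost. In the first $k$ periods, $C_r$ has slope $qh_r-(1-q)p_r\le-\lambda/2$ on $[0,1]$. So $z<1/2$ gives loss at least $\lambda k/4$.

Under the second candidate, the inequalities $\mathbb Ey_{r+1}\ge q\,\mathbb Ey_r$ give $\mathbb Ey_t\ge q^kz$. The cost is then at least $Hq^kz/(2n_t)\ge6kz$. Holding no stock costs at most $k+1$, so $z\ge1/2$ gives loss at least $k$. In either case, the wrong side of $1/2$ costs at least $g=\lambda k/4$.

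**Step 2: Combining gadgets.** Take disjoint, nonadjacent gadgets with penalties $g_i$, and put $G=\sum_ig_i$. Give all other periods demand one. These periods clear the shelf at no cost, so the regret is at least the sum of the losses.

Choose the candidates independently and uniformly. Compute each $z_i$ conditionally on the policy returned. It concerns decisions made before the uncertain demand of gadget $i$ occurs. Hence, once the other candidates are fixed, it is the same function of the returned policy under both candidates of gadget $i$.

Comparing $z_i$ with $1/2$ is thus a test based on the data, and it errs with probability at least $1/4$. The sum $X$ of the penalties of the erring tests satisfies $X\le\operatorname{Reg}$, $X\le G$ and $\mathbb EX\ge G/4$. Therefore $\mathbb P(X\ge G/8)\ge1/7$, and this also holds for some fixed choice of candidates.

**Step 3: Choosing gadgets.** Let the intervals $[t_i,s_i]$, of lengths $\ell_i$, attain (1). Let $k_i$ be the largest integer $k\in[1,t_i-1]$ with $(144/\lambda^2)^k\le\ell_i/n_{t_i}$, or zero if there is none. Then

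$$
R=O_\lambda\Big(\sum_i\min\{1,\sqrt{\ell_i/n_{t_i}}\}+\sum_ik_i\Big).
$$

Threshold gadgets on the odd-indexed or the even-indexed intervals capture at least half of the first sum.

For the second sum, give each $i$ with $k_i\ge1$ the draining gadget on $[t_i-k_i,\ t_i+\lfloor\ell_i/2\rfloor-1]$. This is allowed because $\lfloor\ell_i/2\rfloor\ge\ell_i/3$. The unused tail of $[t_i,s_i]$ has at least $k_i$ periods.

Repeatedly select the last remaining gadget $i$, and discard the earlier gadgets that overlap or adjoin it. The unused tails of the discarded gadgets are disjoint subsets of $[t_i-k_i,t_i-1]$. Their values $k_j$ therefore sum to at most $k_i$, and the selected gadgets capture at least half of $\sum_ik_i$.

One of the two families has $G=\Omega_\lambda(R)$, and Step 2 completes the proof. ∎

### Proof of Theorem 4

The left side of (2) increases on $(0,p]$ from zero to a value above $p$, so $\gamma$ is well defined. The function $\gamma\log(1/q)+(h+p)q$ is minimized at $q_*=\gamma/(h+p)$, where it equals $p$. Thus

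$$
p-(h+p)q\le\gamma\log(1/q)\quad\text{for all }q>0,\tag{6}
$$

and both sides equal $p-\gamma$ at $q_*$.

We may assume that $L$ is large. Let $k$ be the largest integer with $hLq_*^k\ge2k^2$. Then

$$
\log L-O(\log\log L)\le k\log(1/q_*)\le\log L,
$$

so $k<\tau$. In the $k$ periods before $\tau$, let demand be zero with probability $q_*$. Let earlier demands be one, and demands after $\tau$ be zero.

The candidates $D_\tau=1$ and $D_\tau=0$ generate the same data. Let $z$ be the average of $\mathbb Ey_r$ over those $k$ periods, now also averaging over the data. As in Step 1, the expected regrets are at least $(p-\gamma)k(1-z)$ and $hLq_*^kz-k$, respectively.

If $z\le1/k$, the first is at least $(p-\gamma)(k-1)$. Otherwise the second exceeds $k$. Finally, $k\ge(p-\gamma)(k-1)=\gamma\log L-O(\log\log L)$. ∎

### Proof of Theorem 5

For $\alpha=0$, take $N_1=1$ and all other $N_t=T^2$, so that $R\le2$. Let $D_1$ be a fair coin and all later demands zero. With probability $1/2$ the sample is one and the plug-in stocks one unit. Its cost is then $T/2$, against an optimum of $1/2$.

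For $0<\alpha<1$, put

$$
a=\frac{\alpha}{1+\alpha}<\frac12,\qquad q=\frac{1+\alpha}2,\qquad
\rho=q^2+\frac{q(1-q)}a=1+(1-q)\Big(\frac q\alpha-1\Big)>1.
$$

Let $k=\lfloor\log T/(2\log(1/a))\rfloor$. Let $j=O_\alpha(\log k)$ be the least positive integer with $a^j(k+3)<1-2a$. By the binomial theorem, some $m\in\{0,\dots,k\}$ satisfies

$$
\binom km\Big(\frac{q(1-q)}a\Big)^mq^{2(k-m)}\ge\frac{\rho^k}{k+1}.\tag{7}
$$

Give each of the first $j+k$ periods one sample, and let its demand be zero with probability $q$. Give all other periods $T^2$ samples. Their demand is zero for the next $\lceil a^{-m}\rceil\le\sqrt T+1$ periods, and one afterward. Then $R\le2(j+k)+1=O_\alpha(\log T)$.

Suppose the first $j$ samples equal one, as do exactly $m$ of the next $k$. Consider the padded model at a level $y\in[0,1)$. Lemma 1(b) gives

$$
v_{j+1}(y)\le k+a^m\lceil a^{-m}\rceil+T\cdot T^{-2}\le k+3.
$$

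For $t\le j$, (3) gives $U_t'(y)=2a-1+av_{t+1}(y)$ and hence $v_t(y)\le av_{t+1}(y)$. So $U_1'(y)\le2a-1+a^j(k+3)<0$, and the algorithm stocks one unit in period 1.

That unit survives the first $j+k$ periods with probability $q^{j+k}$, and then costs at least $a^{-m}$. Multiplying by the probability of the sample event and using (7), the expected cost is at least $[q(1-q)]^j\rho^k/(k+1)$. This grows at least as a positive power of $T$, while the optimal cost is at most $j+k$. ∎

## Appendix B. Omitted Proofs from Section 4

We first turn $R$ into a measure on periods. Let $R_t$ be the maximum in (1) over partitions of $[t,T]$, with the same summands and with $R_{T+1}=0$. Put $\nu(\{t\})=R_t-R_{t+1}$. Prepending $[t,s]$ to an optimal partition of $[s+1,T]$ shows that, with $z=(s-t+1)/n_t$,

$$
\nu([t,s])\ge\min\{t,\log(1+\sqrt z)\}\ge\tfrac12\min\{1,\sqrt z\}.\tag{8}
$$

So $\nu$ is a nonnegative measure of total mass $R$, and $\sum_tn_t^{-1/2}\le2R$.

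We also use the mean model $\bar P_t=\mathbb E\tilde P_t$. Its demand $\bar D_t$ is obtained by independently replacing $D_t$ by zero with probability $1/n_t$, and has mean $\bar\mu_t$. Write $\bar H_t$ for $H_t$ in this model. The laws $\tilde P_t$ are independent and $\tilde H_t$ is multilinear in them, so Lemma 1(b) gives

$$
\mathbb E\tilde v_t\le\mathbb E\tilde H_t=\bar H_t.\tag{9}
$$

### Proof of Lemma 6

Fix $t$ and define a model $P^\circ$ as follows. For $s<t$, let $P_s^\circ$ be the empirical law of $D_s^1,\dots,D_s^{N_s},D_s$, where $D_s$ is the demand met in operation. For $s\ge t$, let $P_s^\circ=\tilde P_s$.

The dynamic programs of $P^\circ$ and $\tilde P$ agree from period $t$ on, and Lemma 1(c) gives $S_s^\circ\ge\tilde S_s$ for all $s$. Running the levels $S^\circ$ from zero on $D_1,\dots,D_{t-1}$ therefore gives $x_t^\circ\ge\tilde x_t$ and $y_t^\circ\ge\tilde y_t$.

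Condition on $\mathcal G_t$ and on $P_1^\circ,\dots,P_{t-1}^\circ$. By exchangeability within each period, $D_1,\dots,D_{t-1}$ are then independent with laws $P_1^\circ,\dots,P_{t-1}^\circ$. Hence Lemma 2 applies to $(x^\circ,y^\circ)$ in the model $P^\circ$. The quantities it bounds are nondecreasing in the stock, so they are also bounded for $(\tilde x,\tilde y)$. Averaging over the $P_s^\circ$ proves (a) and (b).

For (c), use the same construction with $t=T+1$. The mean of $P_s^\circ$ has expectation $\mu_s$. ∎

### Proof of Lemma 7

Let $e_t(y)=C_t(y)+\int\tilde V_{t+1}(y-z)P_t(dz)-\tilde U_t(y)$, so that $e_t'=\check u_t-\tilde u_t$. Since $\tilde V_t(\tilde x_t)=\tilde U_t(\tilde y_t)$ and $\tilde V_t(x_t^*)\le\tilde U_t(y_t^*)$, we have $\Delta_t\le\mathbb E[e_t(\tilde y_t)-e_t(y_t^*)]$.

Put $\Gamma_t(y)=\mathbb P(\tilde y_t>y\mid\mathcal G_t)$. As $y_t^*$ is independent of the data,

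$$
\Delta_t\le\mathbb E\int_0^1\Gamma_t(y)\big(\check u_t(y)-\tilde u_t(y)\big)^+dy+\int_0^1\beta_t(y)\,dy.\tag{10}
$$

It remains to bound the first term. We drop $t$ and $y$ where possible. Note that $\check u\le\bar u$, and that the added zero ensures $\tilde u\ge\tilde w/n$.

**Levels with $\tilde w\le8(1+\bar u)$.** Let $\kappa$ be the uniform distance between the distribution functions of $\tilde P_t$ and $\bar P_t$. It equals $N_t/n_t$ times the uniform error of the ordinary empirical distribution function, and is zero if $N_t=0$. Fact 14(a) gives $\mathbb E\kappa\lesssim n^{-1/2}$ and $\mathbb E\kappa^3\lesssim n^{-3/2}$.

On $z\ge0$, the function $z\mapsto\tilde w_t(y-z)$ is monotone with values in $[0,\tilde w]$. Hence $\bar u-\tilde u\le\kappa\tilde w$. If $\kappa\le1/16$, it follows that $1+\tilde u\ge\tilde w/16$. Otherwise $\tilde w\le n\tilde u\le256n\kappa^2\tilde u$. In both cases,

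$$
(\check u-\tilde u)^+\le\kappa(16+256n\kappa^2)(1+\tilde u).
$$

Lemma 6 gives $\int_0^1\Gamma(1+\tilde u)\,dy\le3$ almost surely, and $\kappa$ does not depend on $y$. These levels therefore contribute $\lesssim n_t^{-1/2}$ in period $t$, and $\lesssim R$ in total.

**Levels with $\tilde w>8(1+\bar u)$.** Denote this $\mathcal G_{t+1}$-measurable event by $E$, and write $\mathbb E'$ for expectation given $\mathcal G_{t+1}$. Let $\xi_i=\tilde w_t(y-D_t^i)$ for $i<n$, and let $\xi_n$ be the same function of a fresh draw from $P_t$. By exchangeability, with $0/0=0$,

$$
\check u\,\mathbb E'\frac1{\tilde u}
=\mathbb E'\frac{n\xi_n}{\xi_1+\dots+\xi_{n-1}+\tilde w}
\le\mathbb E'\frac{n\xi_n}{\xi_1+\dots+\xi_n}\le1.
$$

Together with $\bar u\le\check u+\tilde w/n$ and $\tilde u\ge\tilde w/n$, this gives

$$
\mathbb E'\frac{(\check u-\tilde u)^2}{\tilde u}\le\bar u-\check u\le\frac{\tilde w}n,
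\qquad
\mathbb E'\frac1{1+\tilde u}\le\frac3{1+\bar u}.
$$

By Lemma 6, $\Gamma^2\tilde u\lesssim y^{-3/2}(1+\tilde u)^{-1/2}$. Cauchy–Schwarz and Jensen's inequality now yield

$$
\begin{aligned}
\mathbb E'[\Gamma(\check u-\tilde u)^+]
&\lesssim y^{-3/4}\sqrt{\tilde w/n}\,(1+\bar u)^{-1/4}\\
&\le y^{-3/4}\left(\frac{\tilde w}n+\frac{\min\{1,\sqrt{\tilde w/n}\}}{(1+\bar u)^{1/4}}\right).
\end{aligned}\tag{11}
$$

On $E$ we have $\tilde w\le2(\tilde w-\check u)$, so $\mathbb E[\mathbf 1_E\,\tilde w/n]\le2\beta_t(y)$.

For the other term, Markov's inequality gives $1+\tilde u\le2(1+\bar u)$ with conditional probability at least $1/2$. Therefore

$$
\mathbf 1_E(1+\bar u)^{-1/4}\lesssim\mathbb E'\big[\mathbf 1\{\tilde w>4(1+\tilde u)\}(1+\tilde u)^{-1/4}\big].
$$

Since $y^{-3/4}$ is integrable, the lemma follows once we show that, for each fixed $y$ and each data set,

$$
\sum_{t\in J}\frac{\min\{1,\sqrt{\tilde w_t/n_t}\}}{(1+\tilde u_t)^{1/4}}\lesssim R,
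\qquad J=\{t:\tilde w_t>4(1+\tilde u_t)\}.\tag{12}
$$

For $t\in J$, let $I_t=[t,t+\lfloor\tilde w_t/4\rfloor]$. This lies in $[T]$, because Lemma 1 gives $\tilde w_t\le T-t+2$. By (8), the numerator in (12) is at most $4\nu(I_t)$.

Suppose $t<t'$ belong to $J$, and $I_t$ and $I_{t'}$ share a period. Then $t'-t\le\tilde w_t/4$, and iterating Lemma 1(a) gives

$$
\tilde u_{t'}\ge\tilde w_t-2(t'-t)\ge\tilde w_t/2>2(1+\tilde u_t).
$$

So the weights $(1+\tilde u_t)^{-1/4}$ of the intervals containing any one period sum to at most $\sum_{i\ge0}2^{-i/4}$. Integrating against $\nu$ proves (12). ∎

### Proof of Lemma 8

Fix $y$ and a safe block $B_k=[a,b]$. Put $d_t=\mathbb E[\tilde w_t(y)-\tilde u_t(y)]\ge0$. By (5), $n_t\ge2$ in this block, so $\beta_t(y)=d_t/(n_t-1)\le2d_t/n_t$. Telescoping with Lemma 1(a), and then using (9), gives

$$
\sum_{s=t}^bd_s\le2(b-t+1)+\bar H_{b+1}(1).
$$

Let $g_t=\max_{a\le r\le t}1/n_r$, which is nondecreasing. Summation by parts yields

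$$
\sum_{t=a}^b\frac{d_t}{n_t}\le\sum_{t=a}^bd_tg_t\le2\sum_{t=a}^bg_t+g_b\bar H_{b+1}(1).\tag{13}
$$

A maximal interval $[t,s]$ on which $g$ is constant contributes $(s-t+1)/n_t$ to $\sum g_t$. This is at most one by (5), and hence at most $2\nu([t,s])$ by (8). Thus $\sum_{t=a}^bg_t\le2\nu(B_k)$.

For the last term of (13), Fact 14(b) gives $\bar H_{b+1}(1)\lesssim\sum_{j>k}|B_j|e^{-(j-k)/2}$. Choose $t\in B_k$ with $g_b=1/n_t$. Applying (5) and (8) to the interval from $t$ to the end of $B_j$ gives

$$
g_b|B_j|\le2e^{(j-k)/8}\,\nu(B_k\cup\dots\cup B_j).
$$

Now sum (13) over the safe blocks. For fixed $i=j-k$, each block lies in at most $i+1$ of these unions. The total is $\lesssim R+R\sum_{i\ge1}(i+1)e^{-3i/8}\lesssim R$. ∎

### Proof of Lemma 9

**Counting unsafe blocks.** For each unsafe $k$, choose $t\le s$ that violate (5). Put $j=j(s)$ and $z=(s-t+1)/n_t$, so that $j-k+1\lesssim\log(1+\sqrt z)$.

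If $\nu([t,s])\ge t$, then $k\le t\le R$. At most $R$ indices $k$ are of this kind. For every other unsafe $k$, (8) gives

$$
j-k+1\lesssim\nu(B_k\cup\dots\cup B_j).
$$

Repeatedly take the smallest such $k$ not yet covered, and cover $[k,j]$. The chosen ranges are disjoint, so their total length is $\lesssim R$. Hence there are $\lesssim R$ unsafe blocks.

**Bounding one run.** Let $[a,b]$ be the periods of a maximal run of unsafe blocks, beginning with $B_k$. Since $\tilde y_t\ge0$, the expected backlogging cost in period $t$ is at most $\mu_t$. Lemma 6 and the inequality $\tilde V_t\ge\tilde V_t(0)$ then give

$$
\sum_{t=a}^b\Delta_t\le2+2\sum_{t=a}^b\mu_t+\mathbb E[\tilde V_a(x_a^*)-\tilde V_a(0)].\tag{14}
$$

We claim that the last term is $\lesssim1$. It vanishes if $a=1$, so assume that block $k-1$ is safe. The stock $x_a^*$ is independent of the data. By (9), Lemma 1(b) and Lemma 2(a), the term is at most

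$$
\int_0^1\mathbb P(x_a^*>y)\bar H_a(y)\,dy\le2+\int_0^1\big(\bar H_a(y)-H_a(y)\big)dy.
$$

Using the coupling $\bar D_t\le D_t$,

$$
\begin{aligned}
\int_0^1(\bar H_a-H_a)\,dy
&\le\sum_{s\ge a}\sum_{t=a}^s\mathbb E\big[(D_t-\bar D_t)\mathbf 1\{\bar D_{[a,s]}\le1\}\big]\\
&\lesssim\sum_{s\ge a}\sum_{t=a}^s\frac{\mu_t}{n_t}e^{-(j(s)-k)/2}.
\end{aligned}\tag{15}
$$

The second inequality drops $\bar D_t$ from the indicator, and then uses independence and Fact 14(b).

Fix $j=k+i$. Because block $k-1$ is safe, each $t\in B_k\cup\dots\cup B_j$ has at most $n_te^{i/8}$ periods from $t$ to the end of $B_j$. Applied to the first period without samples, if there is one, this shows that these blocks contain at most $e^{i/8}$ such periods. All other periods have $\mu_t\le2\bar\mu_t$. The means $\mu_t$ in these blocks therefore sum to at most $4(i+1)+e^{i/8}$. The last expression in (15) is thus at most

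$$
\sum_{i\ge0}e^{-i/2}e^{i/8}\big(4(i+1)+e^{i/8}\big)\lesssim1,
$$

which proves the claim.

Since $\mu_t\le\bar\mu_t+1/n_t$, the right side of (14) is at most a constant times the number of blocks in the run, plus $2\sum_{t=a}^b1/n_t$. Summing over the runs proves the lemma. ∎

### Proof of Theorem 11

By Lemma 1(d), we may start from zero. Write $J(\pi,P)$ for the expected cost and $J^*(P)$ for its minimum. Let $P^0$ be $P$ with $D_\tau$ replaced by zero.

**Step 1: Reduction to $P^0$.** Run a base-stock policy with nonnegative levels under both models, with the same demands outside period $\tau$. The stocks satisfy $x_t^0\ge x_t$, so holding costs are no smaller under $P^0$. For $t>\tau$,

$$
x_{t+1}^0-x_{t+1}=y_t^0-y_t\le(x_t^0)^+-x_t^+=(x_t^0-x_t)-\big(x_t^--(x_t^0)^-\big).
$$

Each unit of extra backlog under $P$ thus reduces the gap between the stocks by at least one unit. The gap starts at $D_\tau\le1$, so $J(\tilde\pi,P)\le J(\tilde\pi,P^0)+1$.

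Under $P^0$, giving period $\tau$ an additional $T^2$ samples would not change the algorithm's output, and would make $R\le1$. Theorem 10 therefore gives

$$
\mathbb EJ(\tilde\pi,P)\le J^*(P^0)+K+1.
$$

**Step 2: The cost of draining.** Put $\theta=\log(1+\log L)$ and

$$
g_t=C_t(0)-\min_yC_t(y),\qquad r_t=-\log\mathbb Ee^{-\theta D_t}\in[0,\theta].
$$

We claim that

$$
g_t\le(\gamma+2/\log L)\,r_t.\tag{16}
$$

Let $m\in[0,1]$ minimize $C_t$. The claim is trivial if $m=0$. Otherwise put $f=1-\mathbb E\min\{D_t,m\}/m$, so that $g_t=m(p-(h+p)f)$. Let $q=f+(1-f)e^{-\theta}$. Convexity of the exponential, followed by concavity of $z\mapsto z^m$, gives

$$
\mathbb Ee^{-\theta D_t}\le f+(1-f)e^{-\theta m}\le q^m.
$$

So $r_t\ge m\log(1/q)$. Also $q-f=(1-q)/(e^\theta-1)\le\log(1/q)/\log L$. By (6), $p-(h+p)f\le(\gamma+2/\log L)\log(1/q)$, which proves (16).

**Step 3: A policy for $P^0$.** Let $a$ be the largest index with $\sum_{t=a}^{\tau-1}r_t\ge\log L+\theta$, or $a=1$ if there is none. In both cases the sum is at most $\log L+2\theta$. Use base-stock level zero on $[a,\tau]$, and the optimal levels of $P$ elsewhere.

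Before period $a$, this policy agrees with the optimal policy of $P$. For $a\le t<\tau$ we have $0\le y_t\le y_t^*$, so convexity gives

$$
C_t(y_t)\le\max\{C_t(0),C_t(y_t^*)\}\le C_t(y_t^*)+g_t.
$$

From period $\tau$ on, its cost under $P^0$ is at most $V_{\tau+1}(0)+Ly_\tau$, by Lemma 1(b). The optimal policy under $P$ pays at least $V_{\tau+1}(0)$ over those periods. If $a=1$, then $y_\tau=0$. Otherwise,

$$
\mathbb Ey_\tau\le\mathbb P(D_{[a,\tau)}\le1)\le\exp\Big(\theta-\sum_{t=a}^{\tau-1}r_t\Big)\le1/L.
$$

Hence $J^*(P^0)\le J^*(P)+(\gamma+2/\log L)(\log L+2\theta)+1$. Together with Step 1, this proves the theorem. ∎

### Proof of Corollary 12

The first assertion combines Theorems 3 and 10. Parts (a) and (b) follow from (8) and $\log(1+\sqrt z)\le\sqrt z$. In particular, for (b),

$$
\frac12\min\left\{1,\sqrt{\frac{T-\tau+1}{n_\tau}}\right\}\le R\le\sqrt{\frac{T-\tau+1}{n_\tau}}+T\max_{t\ne\tau}n_t^{-1/2}.
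$$

For (c), put $Z=\sum_i\min\{\tau_i,\log(1+\sqrt{\tau_{i+1}-\tau_i})\}\ge\log2$. Cutting at the missing periods gives $R\ge Z$.

In any partition, the intervals that start at sampled periods contribute at most one in total. The function $z\mapsto\min\{\tau_i,\log(1+\sqrt z)\}$ is nondecreasing and subadditive. So an interval that starts at $\tau_i$ contributes at most the terms of $Z$ indexed by the missing periods it contains. Thus $R\le Z+1$, and $Z$ has the stated order. ∎

## Appendix C. Auxiliary Results

**Fact 14** *(a) (Massart, 1990.) The empirical distribution function $\hat F$ of $N\ge1$ independent draws from $F$ satisfies $\mathbb P(\|\hat F-F\|_\infty>z)\le2e^{-2Nz^2}$ for all $z>0$.*

*(b) A sum $X$ of independent $[0,1]$-valued variables satisfies $\mathbb P(X\le1)\le e^{1-\mathbb EX/2}$.*

Part (b) follows from Markov's inequality for $e^{-X}$ and the bound $e^{-z}\le1-z/2$ on $[0,1]$.

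### Proof of Lemma 1

Part (a) is immediate from (3). Backward induction in (3) shows that stochastically larger demands give smaller functions $u_t$, which proves (c).

For (b), (3) gives $v_t(y)\le h_t\mathbb P(D_t\le y)+\mathbb Ev_{t+1}(y-D_t)$, so $v_t\le H_t$. Put $f_t(y)=v_t(y)+\mathbf 1\{y\ge0\}$. Since $v_t\ge u_t-p_t$ and $p_t\le1$,

$$
f_t(y)\ge h_t\mathbb P(D_t\le y)+\mathbb Ef_{t+1}(y-D_t).\tag{17}
$$

Iterating gives $f_t\ge H_t$.

For (d), let $y$ and $y^*$ be the trajectories of the given policy and the optimal policy from zero. Put $a_t=x-D_{[1,t)}$. Their trajectories from $x$ are $y\vee a$ and $y^*\vee a$, where $\vee$ and $\wedge$ denote pointwise maximum and minimum.

The trajectory $z=(y\wedge a)+(y^*\vee a)-a$ is feasible from zero. Indeed, if $Q_t$ and $Q_t^*$ are the cumulative orders of $y$ and $y^*$, those of $z$ are $\min\{Q_t,x\}+(Q_t^*-x)^+$, which are nonnegative and nondecreasing.

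Write $J$ for the expected cost of a trajectory. Since $y\wedge a\le a\le y^*\vee a$, convexity gives $J(z)+J(a)\le J(y\wedge a)+J(y^*\vee a)$. Also $J(y\wedge a)+J(y\vee a)=J(y)+J(a)$ and $J(y^*)\le J(z)$. Combining these,

$$
J(y\vee a)-J(y^*\vee a)\le J(y)-J(y^*).\qquad∎
$$

### Proof of Lemma 2

We omit the stars.

**(a)** If $s<t$ and $z<S_s$, then $v_s(z)=0$, and iterating (17) gives

$$
\mathbb Ev_t(z-D_{[s,t)})\le1.\tag{18}
$$

Put $X_s=\max_{s\le r<t}(S_r-D_{[r,t)})^+$ and $m_s=\max_{s\le r<t}S_r$, with $X_t=m_t=0$. Then $X_1=x_t^+$ and $X_{s+1}\ge m_{s+1}-D_{[s,t)}$. If $X_s>X_{s+1}$, then $X_s=S_s-D_{[s,t)}$ and $m_s=S_s$. So in all cases,

$$
V_t(X_s)-V_t(X_{s+1})\le\int_{m_{s+1}}^{m_s}v_t(z-D_{[s,t)})\,dz.
$$

The range of integration is empty unless $m_s=S_s$. By (18), the expectation is at most $m_s-m_{s+1}$. Summing over $s$ proves the first inequality. The second follows from $1+u_t\le2+v_t$ and $V_t(y_t)=V_t(x_t)$.

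**(b)** The claim is trivial if $u_t(y)<2$. Otherwise $S_t\le y$, so $\{y_t>y\}=\{x_t>y\}$, and $v_t(y)\ge(1+u_t(y))/3$. It suffices to prove $\mathbb P(x_t>y)\lesssim z^{-3/4}$ when $t>1$ and $z:=yv_t(y)>1$.

Let $a<t$ be the largest index with $\mathbb ED_{[a,t)}\ge2\log z$, or $a=1$ if there is none. Then $\mathbb ED_{[a,t)}\le2\log z+1$. Let $\rho(r)$ be the last period $s\le r$ with $x_s\le S_s$, and put

$$
I_r=\mathbf 1\{\rho(r)\ge a,\ S_{\rho(r)}>y\}.
$$

This indicator is determined before $D_r$ is drawn.

Write $f(x-)$ for a left limit. Optimality of $S_r$ gives $U_r'(y_r-)\le v_r(x_r-)$, and $C_r'(y-)\ge-\mathbb P(D_r\ge y)$ for every $y$. Hence

$$
\mathbb E[I_rv_{r+1}(x_{r+1}-)]\le\mathbb E[I_rv_r(x_r-)]+\mathbb P(I_r=1,\ x_{r+1}\le0).
$$

If $v_r(x_r-)>0$, then $x_r>S_r$, so $r>1$ and $I_r=I_{r-1}$. The inequalities therefore telescope to

$$
\mathbb E[I_{t-1}v_t(x_t-)]\le\mathbb E\,\#\{r<t:I_r=1,\ x_{r+1}\le0\}.
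$$

For the periods $r$ counted here, the intervals $[\rho(r),r]$ are disjoint subsets of $[a,t)$, and each carries demand greater than $y$. So the right side is at most $(2\log z+1)/y$.

If $x_t>y$, then $v_t(x_t-)\ge v_t(y)$ and $S_{\rho(t-1)}>y$. Moreover, either $I_{t-1}=1$, or $a>1$ and $D_{[a,t)}\le1$. By Fact 14(b),

$$
\mathbb P(x_t>y)\le\frac{2\log z+1}{z}+\frac ez\lesssim z^{-3/4}.
$$

**(c)** The expected total cost on $I=[a,b]$ is $\mathbb EV_a(x_a)-\mathbb EV_{b+1}(x_{b+1})$. By (a), this is at most $1+V_a(0)-V_{b+1}(0)$. The claim follows because $V_t(0)\le U_t(0)\le\mu_t+V_{t+1}(0)$ for every $t$. ∎
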